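# The exact order of uniform approximation by linear combinations of characteristic functions of convex sets in dimension at least five

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation of Hölder functions on the $d$-dimensional cube by $n$-fold linear combinations of characteristic functions of convex sets is studied, with no restriction on the sets or the coefficients. We show that for smoothness $0<\alpha\le2$ the worst-case uniform error has exact order $n^{-\alpha/2}$ when $d\ge5$, and is $n^{-\alpha/2+o(1)}$ when $d=4$. The upper bound is elementary. The lower bound combines a Bernstein-type inequality, in which the largest jump of a linear combination replaces its coefficients, with oscillating functions whose wave fronts are rarely tangent to a convex surface. Weaker lower bounds are proved for $d=3$ and for $L^p$ norms. In every $L^p$, $1\le p\le\infty$, the best exponent valid in all dimensions is $\alpha/2$.

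*MSC:* 41A25; 41A46; 41A63; 52A20

*Keywords:* Characteristic functions of convex sets; $n$-term approximation; Lower bounds; Bernstein inequality; Neural networks

## 1. Introduction

A network whose units test membership in convex sets computes a function

$$h=\sum_{i=1}^n a_i\chi_{K_i},\qquad a_i\in\mathbb R,\quad K_i\subseteq[0,1]^d\ \text{compact and convex}.\tag{1}$$

Heaviside networks have this form, as do networks built from balls, ellipsoids, or polytopes. Kainen, Kůrková, and Vogt [12, Theorem 1 and Example 3] proved that the functions (1) form an approximatively compact subset of $L^p$ for $1\le p<\infty$, so best approximations exist. They closed by asking which families of sets give the best fit to a given class of data. Since (1) includes every family of convex units, its approximation error limits what any such choice can achieve.

The closest earlier results concern sets $K_i$ which partition the cube. A regular grid gives error $O(n^{-\alpha/d})$ for smoothness $\alpha\le1$. Davydov [7] showed that convex partitions give $O(n^{-2/(d+1)})$ for functions with two derivatives, and that this order is optimal. Davydov, Kozynenko, and Skorokhodov [8] treated wider Sobolev classes and obtained uniform lower bounds of order $n^{-\alpha/d}$ for smoothness $\alpha<2$.

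Overlapping sets do much better. A Hölder function is close to a difference of convex functions (cf. Cepedello Boiso [6]), and convex functions have convex sublevel sets. This gives error $O(n^{-\alpha/2})$ for $0<\alpha\le2$ in every dimension.

In this paper we show that *for $d\ge5$, no choice of convex sets and coefficients improves on this order in the uniform norm*. A single function witnesses the lower bound for all $n$. For $d=4$ the exponent $\alpha/2$ is still optimal.

There are two obstacles. First, convex sets have infinite VC dimension, and a count based on their metric entropy gives only the lower bound $n^{-\alpha(d+1)/(2d)}$. Second, the size of $h$ does not control the coefficients in (1), because the sets may share parts of their boundaries, along which large coefficients cancel. We integrate by parts on the boundaries and show that the resulting curvature terms are bounded in terms of the jumps of $h$.

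Section 2 fixes notation and proves a lemma on sums of coefficients. Section 3 states the main theorem and its consequences, and Section 4 gives the proof. Section 5 treats $L^p$ norms, and Section 6 lists what remains open.

## 2. Background and notation

Let $\Omega:=[0,1]^d$, and let $G$ be the set of characteristic functions of non-empty compact convex subsets of $\Omega$. Then $\operatorname{span}_n(G)$ consists of the functions (1), which we regard as functions on $\mathbb R^d$. Sets with empty interior are null and are omitted from (1).

For $0<\alpha\le2$, the **Hölder–Zygmund class** $\Lambda^\alpha$ consists of the continuous $f:\mathbb R^d\to[-1,1]$ such that

$$|f(z+t)-2f(z)+f(z-t)|\le|t|^\alpha\quad\text{for all }z,t.$$

Put

$$E_n(f)_p:=\inf_{h\in\operatorname{span}_n(G)}\|f-h\|_{L^p(\Omega)},\qquad E_n(\Lambda^\alpha)_p:=\sup_{f\in\Lambda^\alpha}E_n(f)_p.$$

Positive constants $c,C$ may depend on the dimension and on fixed parameters, but never on $n$, the sets, or the coefficients.

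### 2.1. Jumps and tangent cones

The **largest jump** of $h$ is

$$\omega(h):=\sup_{z\in\mathbb R^d}\ \lim_{\rho\downarrow0}\ \operatorname*{ess\,osc}_{|z'-z|<\rho}h(z').$$

If $f$ is continuous on $\mathbb R^d$ and vanishes outside $\Omega$, then

$$\omega(h)\le2\|f-h\|_{L^\infty(\Omega)}.\tag{2}$$

For a closed convex set $K$ with interior points, the **tangent cone** $T(K,z)$ is the closure of $\bigcup_{t>0}t(K-z)$ if $z\in K$, and is empty otherwise. As $t\downarrow0$, the functions $h(z+t\,\cdot)$ converge almost everywhere to the **blow-up**

$$h_z:=\sum_i a_i\chi_{T(K_i,z)}.$$

Hence $h_z$ has essential oscillation at most $\omega(h)$. In particular, its values at any two points off the boundaries of the cones differ by at most $\omega(h)$. The same holds for a blow-up of $h_z$.

Write $d=m+1$ and $z=(x,y)\in\mathbb R^m\times\mathbb R$. For $\xi\in\mathbb R^m$, let $H_\xi:=\{(x,y):y=\xi\cdot x\}$. We call $(z,\xi)$ a **lower contact** of $K$ if $z\in K$ and $K$ lies on or above $z+H_\xi$. **Upper contacts** are defined symmetrically. Let $I^-(z,\xi)$ and $I^+(z,\xi)$ be the sets of indices $i$ for which $(z,\xi)$ is a lower, respectively upper, contact of $K_i$. They are disjoint, and their union is denoted $I(z,\xi)$.

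The next lemma is in the spirit of the local index formulas for curvature measures of unions (cf. Zähle [15]).

**Lemma 1.** *Let $d\ge3$, let $h$ be as in (1), fix $z$, and put $T_i:=T(K_i,z)$.*

*(a) If $T_i\supseteq H_\xi$ for all $i\in I(z,\xi)$, then*

$$\Big|\sum_{i\in I^-(z,\xi)}a_i-\sum_{i\in I^+(z,\xi)}a_i\Big|\le\omega(h).$$

*(b) Let $\xi_1\ne\xi_2$ and $E:=H_{\xi_1}\cap H_{\xi_2}$. If $T_i\cap H_{\xi_k}=E$ for $k=1,2$ and all $i\in I(z,\xi_k)$, then*

$$\Big|\sum_{i\in I(z,\xi_1)}a_i-\sum_{i\in I(z,\xi_2)}a_i\Big|\le2\omega(h).$$

**Proof.** (a) The cone $T_i$ is the half-space above $H_\xi$ for $i\in I^-(z,\xi)$, and the half-space below it for $i\in I^+(z,\xi)$. For any other $i$, either $T_i$ is empty or $H_\xi$ meets its interior, so $\partial T_i\cap H_\xi$ is null in $H_\xi$. Choose a point of $H_\xi$ outside these null sets. The values of $h_z$ just above and just below it differ by the stated sum.

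(b) Choose $w\in E$ outside the boundaries, relative to $E$, of all the convex sets $T_i\cap E$. Each cone $W_i:=T(T_i,w)$ is then empty or invariant under translation by $E$. Put $c_i:=0$ if $W_i=\emptyset$, $c_i:=2$ if $W_i=\mathbb R^d$, and $c_i:=1$ otherwise. Pick $e_k\in H_{\xi_k}\setminus E$. We claim that $\pm e_k\notin\partial W_i$ and

$$\chi_{W_i}(e_k)+\chi_{W_i}(-e_k)=\begin{cases}c_i-1,&i\in I(z,\xi_k),\\ c_i,&i\notin I(z,\xi_k).\end{cases}\tag{3}$$

In the first case $W_i=T_i$, and this closed cone contains neither point. In the second case only $c_i=1$ needs an argument. The hyperplane $H_{\xi_k}$ does not support $W_i$, since otherwise it would support $T_i\subseteq w+W_i$. Modulo $E$, therefore, $W_i$ is a plane sector of angle at most $\pi$ whose interior meets the line $H_{\xi_k}/E$. One of $\pm e_k$ is interior to $W_i$ and the other is exterior, which proves the claim.

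Let $\tilde h:=\sum a_i\chi_{W_i}$, the blow-up of $h_z$ at $w$. By (3),

$$\sum_{i\in I(z,\xi_k)}a_i=\sum_i a_ic_i-\tilde h(e_k)-\tilde h(-e_k).$$

Subtracting the equations for $k=1,2$ gives (b). ■

### 2.2. Convex functions and bounded variation

We write $\partial u(x)$ for the subdifferential of a convex function or the superdifferential of a concave one [14], and $\mathcal H^k$ for Hausdorff measure. Three standard facts will be used.

**(F1)** If $U:\mathbb R^m\to\mathbb R$ is convex, then $\{x:\dim\partial U(x)\ge k\}$ has $\sigma$-finite $\mathcal H^{m-k}$-measure [1]. Almost every line in a given direction meets a given set of $\sigma$-finite $\mathcal H^{m-1}$-measure in a countable set, and misses a given $\mathcal H^{m-1}$-null set [10, 2.10.25].

**(F2)** If $u:\mathbb R^m\to\mathbb R$ is convex or concave, then $D^2u$ is a semidefinite matrix of measures. On almost every line parallel to a unit vector $e$, the gradient $\nabla u$ has locally bounded variation. Its variation within an open set $O$, integrated over these lines, equals $|D_e\nabla u|(O)$ [2, Theorem 3.103]. If $O$ is an axis-parallel cube of side $s$ and $\nabla u$ takes values in a ball of radius $\sigma$, then

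$$|D_e\nabla u|(O)\le|\Delta u|(O)\le2m\sigma s^{m-1}.\tag{4}$$

**(F3)** For a vector function $g$ of bounded variation on an interval, let $\widetilde Dg$ be the non-atomic part of its derivative. If $F$ is smooth, then $D(F\circ g)$ is the sum of $\nabla F(g)\cdot\widetilde Dg$ and the atoms $F(g(t+))-F(g(t-))$. The measures $\widetilde Dg_1$ and $\widetilde Dg_2$ agree on the set where $g_1$ and $g_2$ are continuous and equal [2, Proposition 3.92, Remark 3.93, Theorem 3.96].

## 3. Main theorem and its consequences

**Theorem 1.** *Let $d\ge3$ and $0<\alpha\le2$, and suppose that*

$$0<\beta\le2\quad\text{and}\quad\beta<1+d/4.\tag{5}$$

*Then there exist $f\in\Lambda^\alpha$ and $c>0$ such that $E_n(f)_\infty\ge c\,n^{-\alpha/\beta}$ for all $n\ge1$.*

For $d\ge5$ one may take $\beta=2$. The theorem then matches the following elementary bound.

**Proposition 1.** *For $d\ge1$ and $0<\alpha\le2$, $E_n(\Lambda^\alpha)_\infty\le Cn^{-\alpha/2}$.*

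**Proof.** We may assume $n\ge3$. Let $f\in\Lambda^\alpha$, and let $g$ be its convolution with a smooth even mollifier of width $\delta:=n^{-1/2}$. The second derivatives of the mollifier are even and have integral zero, so the bound on second differences gives

$$\|f-g\|_\infty\le C\delta^\alpha,\qquad\|D^2g\|_\infty\le C\delta^{\alpha-2}.$$

For a suitable $M=C\delta^{\alpha-2}$, both $g+M|z|^2$ and $M|z|^2$ are convex, with oscillation at most $CM$ on $\Omega$.

A continuous convex function $u$ on $\Omega$, with maximum $u_0$ and oscillation $v$, is within $v/k$ of

$$u_0\chi_\Omega-\frac vk\sum_{j=1}^k\chi_{\{z\in\Omega\,:\,u(z)\le u_0-jv/k\}}.$$

Apply this to both functions with $k:=\lfloor(n-1)/2\rfloor$ and subtract. The result has at most $n$ terms, and its distance from $f$ is at most $C(\delta^\alpha+\delta^{\alpha-2}/n)\le Cn^{-\alpha/2}$. ■

**Corollary 1.** *Let $0<\alpha\le2$.*

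*(i) If $d\ge5$, then $c\,n^{-\alpha/2}\le E_n(\Lambda^\alpha)_\infty\le Cn^{-\alpha/2}$.*

*(ii) If $d=4$, then $E_n(\Lambda^\alpha)_\infty=n^{-\alpha/2+o(1)}$.*

*(iii) If $d=3$, then $E_n(\Lambda^\alpha)_\infty\ge c_\varepsilon n^{-4\alpha/7-\varepsilon}$ for every $\varepsilon>0$.*

The class $\Lambda^1$ contains non-Lipschitz functions, but the proof also gives the following.

**Corollary 2.** *For $d\ge5$, the supremum of $E_n(f)_\infty$ over all 1-Lipschitz functions on $\Omega$ has exact order $n^{-1/2}$.*

The convex functions in Proposition 1 can be replaced by maxima of finitely many affine functions. So both corollaries also hold when the units are polytopes with arbitrarily many facets.

## 4. Proof of the main theorem

The theorem will follow from the existence of oscillating functions which are nearly orthogonal to $\operatorname{span}_n(G)$.

**Proposition 2.** *Let $d\ge3$ and let $\beta$ satisfy (5). There are an integer $B\ge2$ and functions $\varphi_N\in C_c^\infty(\operatorname{int}\Omega)$, $N\ge1$, such that, with $r_N:=B^{-2N}$ and constants independent of $M$ and $N$:*

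*(a) $\|D^k\varphi_N\|_\infty\le Cr_N^{-k}$ for $0\le k\le3$;*

*(b) $\int\varphi_N^2\ge c$ for large $N$, and $|\int\varphi_M\varphi_N|\le CB^{-6|M-N|}$;*

*(c) $|\int h\varphi_N|\le C\,n\,r_N^\beta\,\omega(h)$ for all $h\in\operatorname{span}_n(G)$.*

Two lemmas are needed. For a convex body $K$, let $u_K^-$ and $u_K^+$ be the functions whose graphs form its lower and upper boundary over the interior $D_K$ of its projection to $\mathbb R^m$. For a bounded Borel function $F(x,y,\xi)$, put

$$S_K(F):=\int_{D_K}\Big[F(x,u_K^-,\nabla u_K^-)-F(x,u_K^+,\nabla u_K^+)\Big]dx,\qquad S(F):=\sum_i a_iS_{K_i}(F).$$

Let $X:=\nabla_x+\xi\,\partial_y$. We say that $K$ **touches** a pair $(Q,P)$ of subsets of $\mathbb R^m$ if it has a contact $((x,y),\xi)$ with $x\in Q$ and $\xi\in P$.

The first lemma is the Bernstein-type inequality.

**Lemma 2.** *Let $Q\subset\mathbb R^m$ be a closed axis-parallel cube of side $s$, and $P\subset\mathbb R^m$ a closed ball of radius $\sigma$. Suppose that $\nu$ of the sets in (1) touch $(Q,P)$. If $F$ is smooth with compact support in $\operatorname{int}Q\times\mathbb R\times\operatorname{int}P$, and $e$ is a unit vector, then*

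$$|S(F)|\le2\nu\,\omega(h)\,s^m\|F\|_\infty,\tag{6}$$

$$|S(e\cdot XF)|\le8m\nu\,\omega(h)\,\sigma s^{m-1}\|\nabla_\xi F\|_\infty.\tag{7}$$

**Proof.** *Step 1: Lipschitz graphs.* Only sets touching $(Q,P)$ contribute. For each of them define on $\mathbb R^m$

$$u_i^-(x):=\max_{\xi\in P}\min_{(x',y')\in K_i}\big(y'+\xi\cdot(x-x')\big),\qquad u_i^+(x):=\min_{\xi\in P}\max_{(x',y')\in K_i}\big(y'+\xi\cdot(x-x')\big).$$

These functions are convex and concave, respectively, with $\partial u_i^\pm(x)\subseteq P$. For $\xi\in\operatorname{int}P$,

$$y=u_i^\pm(x)\ \text{ and }\ \xi\in\partial u_i^\pm(x)\iff i\in I^\pm((x,y),\xi).\tag{8}$$

Indeed, $u_i^-$ is the convex conjugate of the restriction to $P$ of $k(\xi):=\max_{K_i}(\xi\cdot x'-y')$. The left side of (8) therefore says that $x\in\partial k(\xi)$ and $y=\xi\cdot x-k(\xi)$. This means that $(x,y)$ is a point of $K_i$ attaining the maximum. The upper case is symmetric.

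Relabel these functions as $u_1,\dots,u_{2\nu}$. Give $u_j$ the coefficient $b_j:=a_i$ if it is $u_i^-$, and $b_j:=-a_i$ if it is $u_i^+$. By (8),

$$S(F)=\sum_jb_j\int_QF(x,u_j,\nabla u_j)\,dx,\tag{9}$$

and likewise for $e\cdot XF$.

Let $u_j=u_i^\pm$, $z=(x,u_j(x))$, and $\xi\in\partial u_j(x)\cap\operatorname{int}P$. By (8), the outer normal cone of $K_i$ at $z$ agrees near $\mp(\xi,-1)$ with the cone generated by $\mp(\partial u_j(x)\times\{-1\})$. Since the normal cone is convex, this determines its linear span. Passing to the polar cone gives two conclusions.

- **(T1)** If $\partial u_j(x)=\{\xi\}$, then $T(K_i,z)\supseteq H_\xi$.
- **(T2)** If $\partial u_j(x)$ is a non-degenerate segment of a line $\lambda$ and $\xi$ is not an endpoint, then $T(K_i,z)\cap H_\xi=\bigcap_{\xi'\in\lambda}H_{\xi'}$.

Suppose that all $u_j$ are differentiable at $x\in Q$. By (T1) and Lemma 1(a),

$$\Big|\sum_{j:\ u_j(x)=y,\ \nabla u_j(x)=\xi}b_j\Big|\le\omega(h)\qquad(y\in\mathbb R,\ \xi\in\operatorname{int}P).\tag{10}$$

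Grouping the terms of (9) accordingly proves (6).

*Step 2: Restriction to lines.* Let $U:=\sum_i(u_i^--u_i^+)$ and $Z_k:=\{x:\dim\partial U(x)\ge k\}$. Each $\partial u_j(x)$ is, up to sign, a Minkowski summand of $\partial U(x)$. By (F1) and Fubini's theorem, for almost every $e$ the set

$$Z(e):=\{x\in Z_1:\ \xi\mapsto e\cdot\xi\text{ is constant on }\partial U(x)\}$$

is $\mathcal H^{m-1}$-null. The left side of (7) is continuous in $e$, so it suffices to treat such $e$.

Almost every line $x(t)=x_0+te$ misses $Z_2\cup Z(e)$, meets $Z_1$ in a countable set, and has all $g_j(t):=\nabla u_j(x(t))$ of locally bounded variation. Fix such a line, and restrict $t$ to the interval where $x(t)\in\operatorname{int}Q$.

If $x(t)\notin Z_1$, all $u_j$ are differentiable at $x(t)$ and all $g_j$ are continuous at $t$. If $x(t)\in Z_1$, the sets $\partial u_j(x(t))$ are points or segments parallel to one unit vector $\mathbf n$, with $\mathbf n\cdot e>0$. The limits $g_j(t\pm)$ lie in $\partial u_j(x(t))$. They are its endpoints, because $e\cdot g_j(t\pm)$ are the one-sided derivatives of $u_j$ along the line. The jump of $g_j$ has direction $\mathbf n$ for convex $u_j$, and $-\mathbf n$ for concave $u_j$.

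Put $\Gamma_j(t):=(x(t),u_j(x(t)),g_j(t))$. Since $F\circ\Gamma_j$ has compact support, (F3) gives

$$-\sum_jb_j\int(e\cdot XF)(\Gamma_j)\,dt=\sum_jb_j\int\nabla_\xi F(\Gamma_j)\cdot\widetilde Dg_j+\sum_t\sum_jb_j\big[F(\Gamma_j(t+))-F(\Gamma_j(t-))\big].\tag{11}$$

*Step 3: The non-atomic part.* Let $\mu:=\sum_j|\widetilde Dg_j|$, and let $\theta_j$ be the density of $\widetilde Dg_j$ with respect to $\mu$. Since $\mu$ has no atoms, (10) holds at $x(t)$ for $\mu$-almost every $t$. By (F3), $\theta_j=\theta_{j'}$ holds $\mu$-almost everywhere on $\{\Gamma_j=\Gamma_{j'}\}$. Grouping indices with equal $\Gamma_j(t)$, we bound the absolute value of the first sum on the right of (11) by

$$\omega(h)\|\nabla_\xi F\|_\infty\sum_j\int|\widetilde Dg_j|.$$

*Step 4: The atoms.* Fix $t$ with $x=x(t)\in Z_1$. Group the indices for which $g_j$ jumps according to the height $y=u_j(x)$ and the line $\lambda$ containing $\partial u_j(x)$. For concave $u_j$, both the sign of the coefficient and the direction of the jump are reversed. By (8), one group therefore contributes

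$$\int_{\lambda'}M(\xi)\,\mathbf n\cdot\nabla_\xi F(x,y,\xi)\,d\mathcal H^1(\xi),\qquad M(\xi):=\sum_{i\in I((x,y),\xi)}a_i,\tag{12}$$

where $\lambda'$ is $\lambda\cap\operatorname{int}P$ with all the finitely many points $g_j(t\pm)$, $1\le j\le2\nu$, removed. By (T2) and Lemma 1(b), any two values of $M$ on $\lambda'$ differ by at most $2\omega(h)$.

If the segments of the group do not cover $\lambda'$, then $M$ vanishes on the uncovered part, and hence $|M|\le2\omega(h)$ on $\lambda'$. If they cover $\lambda'$, subtract from $M$ one of its values. This does not change (12), since $\mathbf n\cdot\nabla_\xi F$ has integral zero over $\lambda'$. In both cases the absolute value of (12) is at most $2\omega(h)\|\nabla_\xi F\|_\infty$ times the total length of the segments in the group.

Steps 3 and 4 bound the absolute value of (11) by $2\omega(h)\|\nabla_\xi F\|_\infty\sum_j\int|Dg_j|$. Integrating over $x_0\in e^\perp$ and applying (4) to the $2\nu$ functions proves (7). ■

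Next we assign slopes to cubes so that no convex set matches many of them. The construction joins two familiar ideas. Surfaces are rarely tangent to a contact distribution (see Balogh [3] for the role of regularity). Alternating increasing and decreasing blocks defeats both kinds of monotonicity, as in the extremal sequences for the Erdős–Szekeres theorem [9].

For an integer $B\ge2$, let $\mathcal D_k$ be the grid of closed subcubes of $[0,1]^m$ of side $s_k:=B^{-k}$. Let $c_Q$ be the center of $Q$, and put $A:=2\sqrt m$.

**Lemma 3.** *Let $m\ge2$ and $\gamma>(m-1)/2$. There are $B\ge2$ and vectors $\xi_Q\in\mathbb R^m$, $Q\in\bigcup_{k\ge0}\mathcal D_k$, with $\xi_{[0,1]^m}=0$, such that:*

*(a) $|\xi_{Q'}-\xi_Q|\le As_k$ whenever $Q'\subseteq Q\in\mathcal D_k$;*

*(b) if $P_Q$ is the closed ball of radius $2As_k$ about $\xi_Q$, then every convex body touches $(Q,P_Q)$ for at most $Cs_k^{-\gamma}$ cubes $Q\in\mathcal D_k$, with $C$ independent of $k$ and the body.*

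**Proof.** Let $Jx:=(-x_2,x_1,0,\dots,0)$ and $Lx:=Jx+x/B$. The integers $B$ and $\tau$ will be chosen below. For a child $Q'\in\mathcal D_{k+1}$ of $Q\in\mathcal D_k$, put

$$\xi_{Q'}:=\xi_Q+(-1)^{\lfloor k/\tau\rfloor}L(c_{Q'}-c_Q).$$

This increment has length at most $\sqrt m\,s_k$, which gives (a). It follows that $P_{Q'}\subseteq P_Q$.

Fix a convex body, and call $Q$ *marked* if the body has a lower contact with $x\in Q$ and $\xi\in P_Q$. The parent of a marked cube is marked. Lower contacts satisfy $y'\ge y+\xi\cdot(x'-x)$, so for every cycle of them

$$\sum_j\xi^{(j)}\cdot(x^{(j+1)}-x^{(j)})\le0.\tag{13}$$

In the next two claims, $C_1$, $C_2$, and the implied constants depend only on $m$.

*Every $Q\in\mathcal D_k$ has at most $C_1B^{m-1}$ marked children.* Choose a contact for each marked child. These contacts satisfy

$$\xi=\xi_Q\pm J(x-c_Q)+O(s_k/B),$$

with a common sign. Project the points $x$ to the first two coordinates. For three of the contacts, the sum in (13) is $\pm2$ times the signed area of the projected triangle, plus $O(s_k^2/B)$. Using both cyclic orders, we see that every such triangle has area $O(s_k^2/B)$.

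Taking two projected points at maximal distance as a base shows that all projected points lie in a rectangle of area $O(s_k^2/B)$ and perimeter $O(s_k)$. This rectangle meets $O(B)$ grid squares of side $s_k/B$. Each square is the projection of at most $B^{m-2}$ children, and the claim follows.

*If $l$ is odd, every $Q\in\mathcal D_{l\tau}$ has at most $C_2B^m$ marked descendants in $\mathcal D_{(l+1)\tau}$.* Put $s:=s_{(l+1)\tau}$. The increments telescope, so the contacts for these descendants satisfy $\xi=\xi_Q-L(x-c_Q)+O(s)$. For two of them, (13) gives

$$0\le(\xi-\xi')\cdot(x-x')=-|x-x'|^2/B+O(s|x-x'|).$$

Thus $|x-x'|=O(Bs)$, which proves the claim.

Over an even block of $\tau$ generations and the following odd block, the number of marked cubes grows by a factor of at most

$$(C_1B^{m-1})^\tau\,C_2B^m.$$

Choose $B$ with $C_1B^{m-1}<B^{2\gamma}$, and then $\tau$ so large that this factor is at most $B^{2\gamma\tau}$. An incomplete pair of blocks costs at most the constant $B^{2m\tau}$. This proves (b) for lower contacts. For upper contacts (13) is reversed, and the argument applies with odd and even blocks exchanged. ■

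**Proof of Proposition 2.** By (5) we can choose $\gamma$ with

$$\frac{m-1}2<\gamma<m+2-2\beta.$$

Take $B$ and $\xi_Q$ from Lemma 3. Fix non-zero real functions $b\in C_c^\infty((-\frac12,\frac12)^m)$ and $\eta\in C_c^\infty((0,1))$. Write $\ell:=s_N$ and $r:=r_N=\ell^2$. For $R\in\mathcal D_N$, put

$$\psi_R(x,y):=r^3\,b\Big(\frac{x-c_R}\ell\Big)\,\eta(y)\,\sin\frac{y-\xi_R\cdot x}r,\qquad\psi:=\sum_R\psi_R,\qquad\varphi_N:=\partial_y^3\psi.$$

The relation $r=\ell^2$ is the parabolic scaling familiar from curvelets [5].

The $\psi_R$ have disjoint supports and $|\xi_R|\le A$, so (a) holds. Over $R$, the function $\varphi_N$ equals $-b((x-c_R)/\ell)\,\eta(y)\cos((y-\xi_R\cdot x)/r)+O(r)$. Hence $\int\varphi_N^2\to\frac12\|b\|_2^2\|\eta\|_2^2$. For $M\le N$, three integrations by parts give $|\int\varphi_M\varphi_N|\le Cr_M^{-3}r_N^3$. This proves (b).

For (c), integration in $y$ gives

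$$\int h\varphi_N=-S(\partial_y^2\psi).\tag{14}$$

We split the integrand according to the distance of the slope $\xi$ from $\xi_R$. Let $\zeta:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ for $|v|\le1$ and to $0$ for $|v|\ge2$. Using $s_k=B^{-k}$ for negative $k$ as well, set

$$\zeta_N(v):=\zeta(v/s_N),\qquad\zeta_k(v):=\zeta(v/s_k)-\zeta(v/s_{k+1})\quad(k<N).$$

Then $\sum_{k\le N}\zeta_k=1$, with bounded partial sums. For $k<N$, the function $\zeta_k$ is supported where $s_k/B\le|v|\le2s_k$.

Fix $R$, and put $v:=\xi-\xi_R$ and $Y:=\nabla_x+\xi_R\partial_y$. The components of $Y$ annihilate $y-\xi_R\cdot x$, so

$$|Y^i\partial_y^j\psi_R|\le C\ell^{-i}r^{3-j}\qquad(i+j\le2).\tag{15}$$

For $v\ne0$, let $W:=|v|^{-2}v\cdot Y$. Then $|v|^{-2}v\cdot X=\partial_y+W$, and

$$\partial_y^2=(\partial_y+W)(\partial_y-W)+W^2.$$

None of these operators differentiates in $\xi$. Therefore

$$\zeta_k(v)\,\partial_y^2\psi_R=X\cdot V_{k,R}+F_{k,R},$$

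where, for $k<N$,

$$V_{k,R}:=\zeta_k(v)\frac v{|v|^2}(\partial_y-W)\psi_R,\qquad F_{k,R}:=\zeta_k(v)W^2\psi_R,$$

while $V_{N,R}:=0$ and $F_{N,R}:=\zeta_N(v)\partial_y^2\psi_R$. From (15), $r=\ell^2$, and $s_k\ge\ell$, we obtain for all $k\le N$

$$|F_{k,R}|\le\frac{Cr^2}{s_k^2},\qquad|\nabla_\xi V_{k,R}|\le C\Big(\frac{r^2}{s_k^2}+\frac{r^3}{\ell s_k^3}\Big)\le\frac{Cr^2}{s_k^2}.\tag{16}$$

Let $0\le k\le N$ and $Q\in\mathcal D_k$. The sums of $F_{k,R}$ and of $V_{k,R}$ over $R\subseteq Q$ still satisfy (16). By Lemma 3(a) and $A>2$, their supports are compact in $\operatorname{int}Q\times\mathbb R\times\operatorname{int}P_Q$. Apply (6) to the first sum and (7) to each component of the second. Their contribution to (14) is at most $C\nu_Q\,\omega(h)r^2s_k^{m-2}$ in absolute value, where $\nu_Q$ counts the sets touching $(Q,P_Q)$. By Lemma 3(b), $\sum_{Q\in\mathcal D_k}\nu_Q\le Cns_k^{-\gamma}$.

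For $k<0$, sum over all $R$ and apply Lemma 2 with $Q=[0,1]^m$ and the ball of radius $2As_k$ about $0$. The contribution is at most $Cn\,\omega(h)r^2/s_k$, which is summable over $k<0$.

Dominated convergence permits summation over $k$ in (14), and so

$$\Big|\int h\varphi_N\Big|\le Cn\,\omega(h)\Big(r^2+\sum_{k=0}^Nr^2s_k^{m-2-\gamma}\Big).$$

Since $r\le s_k^2$ and $\beta\le2$, the $k$th term is at most $r^\beta s_k^{m+2-2\beta-\gamma}$. The exponent of $s_k$ is positive, and (c) follows. ■

**Proof of Theorem 1.** For $\alpha=2$, take $f(z):=\sin z_1$. On a line parallel to the first axis, $h$ is a step function with at most $2n+1$ pieces. Hence $E_n(f)_\infty\ge c/n\ge c\,n^{-2/\beta}$.

Let $\alpha<2$. For a large integer $D$ and small $\kappa>0$, put

$$f:=\kappa\sum_{N\in\{D,2D,\dots\}}r_N^\alpha\varphi_N.\tag{17}$$

This function is continuous and vanishes outside $\Omega$. By Proposition 2(a), its second differences are at most

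$$C\kappa\sum_Nr_N^\alpha\min(1,|t|^2/r_N^2)\le C\kappa|t|^\alpha,$$

so $f\in\Lambda^\alpha$ for small $\kappa$. By Proposition 2(b), if $D$ is large, then every $N$ occurring in (17) satisfies

$$\int f\varphi_N\ge\kappa r_N^\alpha\Big(c-C\sum_{j\ge1}B^{-(6-2\alpha)jD}\Big)\ge c'r_N^\alpha.$$

Write $f=(f-h)+h$ with $h\in\operatorname{span}_n(G)$. Proposition 2(c) gives

$$c\,r_N^\alpha\le\|f-h\|_{L^1(\Omega)}+n\,r_N^\beta\,\omega(h).\tag{18}$$

Take the least $N$ in (17) with $nr_N^\beta\le1$. Then $r_N\ge B^{-2D}n^{-1/\beta}$, while by (2) the right side of (18) is at most $3\|f-h\|_{L^\infty(\Omega)}$. ■

**Proof of Corollary 2.** For a fixed small $\kappa$, each function $\kappa r_N\varphi_N$ is 1-Lipschitz. For large $N$ it satisfies (18) at that $N$, with $\alpha=1$ and $\beta=2$. Choosing $N$ as above gives the lower bound. Conversely, after a constant is subtracted, a 1-Lipschitz function on $\Omega$ extends to a member of $C\Lambda^1$, and Proposition 1 applies. ■

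## 5. Lower bounds in $L^p$

Inequality (18) gives the same order in $L^1$, and hence in every $L^p$, for approximants whose jumps or coefficients are small.

**Corollary 3.** *Let $d\ge5$ and $0<\alpha<2$, and let $f$ be the function (17) for $\beta=2$. For every $M>0$ there is $c_M>0$ such that*

$$\|f-h\|_{L^1(\Omega)}\ge c_M\,n^{-\alpha/2}$$

*whenever $h$ has the form (1) and either $\omega(h)\le Mn^{-\alpha/2}$ or $\max_i|a_i|\le Mn^{-\alpha/2}$.*

**Proof.** Applying Proposition 2(c) to each $\chi_{K_i}$ shows that (18) also holds with $\max_i|a_i|$ in place of $\omega(h)$. Under either hypothesis, the last term is then at most $Mr_N^\alpha(nr_N^2)^{1-\alpha/2}$. Take the least $N$ in (17) for which this is at most half the left side. For that $N$, $r_N$ is at least a constant multiple of $n^{-1/2}$. ■

Without such a hypothesis we obtain a weaker bound by counting sign patterns, a standard method (cf. Maiorov and Ratsaby [13]).

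**Proposition 3.** *For $d\ge2$, $0<\alpha\le2$, and $1\le p\le\infty$,*

$$E_n(\Lambda^\alpha)_p\ge c\,n^{-\alpha(d+1)/(2d)}.$$

*Hence $\alpha/2$ is the largest exponent $a$ such that $E_n(\Lambda^\alpha)_p=O(n^{-a})$ in every dimension.*

**Proof.** It suffices to take $p=1$. Let $\theta\in C_c^\infty((0,1)^d)$ equal $1$ on $\Theta:=[\frac14,\frac34]^d$. Let $j$ range over $\{0,\dots,M-1\}^d$, and put $L:=M^d$. For a fixed small $\kappa$, all the functions

$$f_\sigma(z):=\kappa M^{-\alpha}\sum_j\sigma_j\theta(Mz-j),\qquad\sigma\in\{-1,1\}^L,$$

belong to $\Lambda^\alpha$. The set $\Omega':=\bigcup_j(j+\Theta)/M$ has measure $2^{-d}$.

Suppose that each $f_\sigma$ has an approximant in $\operatorname{span}_n(G)$ with $L^1$ error at most $\kappa M^{-\alpha}2^{-d}/16$. Counting zero as negative, the approximant has the wrong sign on at most $1/16$ of $\Omega'$.

By Bronshtein's theorem [4], the convex subsets of $\Omega$ have a Hausdorff $\varepsilon$-net of size at most $\exp(C\varepsilon^{-(d-1)/2})$. By Groemer's inequality [11], the measure of the symmetric difference of two such sets is at most $C$ times their Hausdorff distance. Replace each $K_i$ by a nearest member of the net, with $\varepsilon$ a small multiple of $1/n$. The sign is now wrong on at most $1/8$ of $\Omega'$, and the approximants lie in at most $\exp(Cn^{(d+1)/2})$ linear spaces of dimension at most $n$.

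By Markov's inequality and Fubini's theorem, there is $t\in\Theta$ such that, for at least half of all $\sigma$, the sign is wrong at no more than $L/4$ of the points $(j+t)/M$. For $L\ge n$, a space of dimension at most $n$ produces at most $(eL/n)^n$ sign patterns on these points. By Hoeffding's inequality, each pattern is within Hamming distance $L/4$ of at most $2^Le^{-L/8}$ vectors $\sigma$. Thus

$$\tfrac12\le\exp(Cn^{(d+1)/2})\,(eL/n)^n\,e^{-L/8}.$$

This fails for $M=\lceil C'n^{(d+1)/(2d)}\rceil$ with $C'$ large, which proves the lower bound. The last assertion follows by letting $d\to\infty$ and using Proposition 1. ■

## 6. Discussion

Theorem 1 applies to every family of convex units, including those in Examples 2–5 of [12]. It also applies to sums of piecewise constants on any number of convex partitions with $n$ cells in total. Likewise it covers two-hidden-layer Heaviside networks with $n$ conjunctions in the second layer, however wide the first layer is. For $d\ge5$, each of these models needs $n\ge c\,\varepsilon^{-2/\alpha}$ to reach uniform accuracy $\varepsilon$ on $\Lambda^\alpha$.

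Two questions are not settled here. The first concerns low dimensions. For $d=4$ we have the exponent but not the exact order. For Lipschitz functions, the arguments above place the exponent in $[\frac12,\frac47]$ when $d=3$ and in $[\frac12,\frac34]$ when $d=2$.

The second is whether $n^{-\alpha/2}$ is the exact order in $L^p$ for $p<\infty$, $\alpha<2$, and fixed $d\ge5$. By Corollary 3, any asymptotically better approximants to the function (17) must have jumps much larger than $n^{-\alpha/2}$. A version of Lemma 2 which disregards large jumps confined to thin layers would be a natural route to an answer.
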